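# Sharp round bounds for the difference of convex underestimator method in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The difference of convex underestimator bounds a function $f$ from below through tangent planes of $L=f+Q$, where $Q$ is a known convex quadratic that makes $L$ convex. In each round, its basic algorithm evaluates $f$ at all vertices of the current underestimator. Chang, Park and Lee obtained a rate for one variable under two-sided bounds on $f''$. In this paper, the algorithm is analyzed on a polytope in $\mathbb R^d$. If $L$ has bounded subgradients, the uniform error after $k$ rounds is at most $2\Gamma\,2^{-k/(5(d+1))}$, where $\Gamma$ is the largest error of a single tangent plane. The resulting order $d\log(\Gamma/\epsilon)$ for the number of rounds is sharp. If $L$ has Hölder smoothness of any order $1+\nu$, then $O(\epsilon^{-2/(1+3\nu)}+\log(\Gamma/\epsilon))$ rounds suffice, independently of $d$ for a given Hölder constant and Euclidean radius. This exponent is sharp in high dimension. The upper bounds extend, with a feasibility tolerance and without a constraint qualification, to nonconvex constraints that $Q$ convexifies. The bounds count rounds, and a round may contain exponentially many evaluations.

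**Keywords** Global optimization · Difference of convex underestimator · Convex cut function · Outer approximation · Rate of convergence

## 1 Introduction

The problem considered is

$$\begin{aligned}&\min f(x)\\ &\text{subject to } g_j(x)\ge 0,\quad j=1,\dots,J,\\ &x\in X,\end{aligned}$$

where $X\subset\mathbb R^d$ is a polytope with nonempty interior. The functions $f$ and $-g_j$ are assumed to become convex when a known convex quadratic is added.

Covering methods solve such problems by building an underestimator from evaluations. Pijavskii (1972) used a Lipschitz constant, and Breiman and Cutler (1993) used gradients and a curvature bound. Chang et al. (2007) derived a piecewise concave underestimator from the tangent lines of the αBB function (Adjiman et al. 1998). They called it the difference of convex underestimator (DCU) and added a convex cut function (CCF) for constraints.

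Their convergence analysis concerns a *basic algorithm*, which evaluates all vertices of the DCU in each round. For $d=1$, $2\beta_{\rm L}\le f''\le2\beta_{\rm U}$ and a convexification parameter $\alpha>-\beta_{\rm L}$, their error bound decreases by the factor $(1-\gamma)^2$ per round, where

$$\gamma=\frac{\beta_{\rm L}+\alpha}{2(\beta_{\rm U}+\alpha)}.$$

The proof shows that every subinterval shrinks. It gives no rate when $\alpha=-\beta_{\rm L}$, when $f$ is nonsmooth, or when $d>1$. In general the cells of the underestimator need not shrink at all.

Evaluation at vertices also underlies the cutting-plane method of Kelley (1960) and outer approximation in vector optimization (Löhne et al. 2014). Its polar form underlies Quickhull (Barber et al. 1996). Rates for adaptive polyhedral approximation are usually stated in the number of cuts, and they are powers of $1/\epsilon$ with exponents that grow with the dimension (Kamenev 1992; Rote 1992; Ararat et al. 2024). Kelley's rule of evaluating only a lowest point can take exponentially many steps in $d$ (Nesterov 2004, Sect. 3.3). The optimal variant of Drori and Teboulle (2016) does not restrict its trial points to vertices. We know of no earlier bound on the rounds of all-vertex refinement that is polynomial in $d$ and $\log(1/\epsilon)$.

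In this study, three results are proved for convexified functions with bounded subgradients.

1. The worst-case number of rounds for relative accuracy $\epsilon$ has order $d\log(1/\epsilon)$ (Theorems 1 and 5). The upper bound needs no smoothness, strict convexity or growth condition.
2. Under Hölder smoothness of order $1+\nu$, the dimension-free number of rounds has order $\epsilon^{-2/(1+3\nu)}$, up to an additive logarithm (Theorems 2 and 6). For Lipschitz functions the exact worst-case constant is obtained.
3. The upper bounds persist when CCFs and a cut-off test are added, and no local optimizer is needed (Theorem 4).

These orders are familiar from a different problem. The order $d\log(1/\epsilon)$ is the complexity of sequential convex minimization in dimension $d$ (Nemirovski and Yudin 1983). For $0\le\nu\le1$, the exponent $2/(1+3\nu)$ is that of optimal gradient methods (Nemirovski and Nesterov 1985). For integer $\nu\ge2$, it is that of optimal methods using derivatives up to order $\nu$ (Arjevani et al. 2019; Carmon et al. 2022; Kovalev and Gasnikov 2022). Measured in rounds, the basic algorithm attains all these orders at once. It uses only first derivatives, has no parameter besides the convexifying quadratic, and controls the error on all of $X$.

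These are statements about this algorithm, and not about the parallel complexity of the problem: a fine grid can be evaluated in one round. No optimality of the total number of evaluations is claimed.

Section 2 fixes the notation. The upper bounds are proved in Sect. 3. Constraints are treated in Sects. 4 and 5. Section 6 gives the matching examples and two applications, and Sect. 7 concludes.

## 2 Convexification

Let $Q$ be a convex quadratic, possibly zero, such that

$$L(x)=f(x)+Q(x)$$

is convex on $X$. For a box and a twice-differentiable $f$, the αBB choice is $Q(x)=\alpha\sum_i(x_i-x_i^{\rm L})(x_i-x_i^{\rm U})$, with $\alpha\ge0$ and $\nabla^2f+2\alpha I\succeq0$.

An evaluation at $\tilde x$ returns $L(\tilde x)$ and a subgradient $L'(\tilde x)$, which is the gradient when $L$ is differentiable. Throughout, the selection $L'$ is assumed to be bounded on $X$. The tangent plane and the corresponding concave underestimator of $f$ are

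$$r(x;\tilde x)=L(\tilde x)+\langle L'(\tilde x),x-\tilde x\rangle,\qquad s(x;\tilde x)=r(x;\tilde x)-Q(x).\tag{1}$$

The scale of the problem is measured by

$$\Gamma=\sup_{x,\tilde x\in X}\{L(x)-r(x;\tilde x)\}.\tag{2}$$

This number is finite and invariant under affine changes of variables. If $\|L'\|\le G$, then $\Gamma\le2G\operatorname{diam}X$. We write $a_+=\max\{a,0\}$.

## 3 DCU for an unconstrained problem in several variables

Let $R$ be a maximum of finitely many tangent planes. Its *vertices* are the $x$-components of the vertices of the polyhedron $\{(x,t):x\in X,\ t\ge R(x)\}$. The DCU $S=R-Q$ is concave on each polytope on which $R$ is affine. Hence its minimum over $X$ is attained at a vertex of $R$.

### 3.1 Basic algorithm

**Step 1** Initialization: let $Y_0$ be the set of vertices of $X$, and let $R_0=-\infty$.

**Step 2** Round $k$, for $k=1,2,\dots$:

1. Evaluate $L$ and $L'$ at all points of $Y_{k-1}$.
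2. Let $R_k=\max\{R_{k-1},\ r(\cdot\,;\tilde x):\tilde x\in Y_{k-1}\}$ and $S_k=R_k-Q$.
3. Let $Y_k$ be the set of vertices of $R_k$, and let $f_k^{\rm L}=\min_{Y_k}S_k$.

The uniform error is $\Delta_k=\max_X(f-S_k)$. A vertex $\check x$ attaining $f_k^{\rm L}$ satisfies

$$f_k^{\rm L}\le\min_Xf\le f(\check x)\le f_k^{\rm L}+\Delta_k,$$

so $\Delta_k$ also bounds the certified optimality gap.

The analysis uses only the following property of the algorithm.

**Definition 1** A pair $(x,t)\in X\times\mathbb R$ has *depth* 1 if $x$ is a finite convex combination $\sum_iw_ix_i$ of points of $X$ such that

$$t\ge r(x;x_i)\quad\text{for all }i.\tag{3}$$

It has *depth* $k+1$ if such a combination can be chosen together with pairs $(x_i,t_i)$ of depth $k$ that satisfy

$$t\ge\sum_iw_it_i.\tag{4}$$

The *gap* of the pair is $e=L(x)-t$. The supremum of the gaps of all pairs of depth $k$ is denoted by $E_k$ or $E_k(L)$.

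By induction, a pair of depth $k+1$ also has depth $k$. The pair $(x,L(x))$ has every depth. Therefore $\Gamma\ge E_1\ge E_2\ge\dots\ge0$.

**Lemma 1** *For every $x\in X$ and $k\ge1$, the pair $(x,R_k(x))$ has depth $k$. Hence $\Delta_k\le E_k$.*

*Proof* For $k=1$, write $x$ as a convex combination of the vertices of $X$. The epigraph of $R_k$ is the convex hull of its vertices plus the upward vertical ray. Thus $x=\sum_iw_ix_i$ with $x_i\in Y_k$ and $R_k(x)\ge\sum_iw_iR_k(x_i)$. Since $R_{k+1}(x)$ is at least $R_k(x)$ and at least every $r(x;x_i)$, the claim follows by induction. □

#### 3.1.1 Linear convergence without smoothness

Neither the gap nor the size of a cell has to decrease by a fixed factor in a given round. The quantity that does decrease is a high moment of the amount by which a random minorant of $L$ exceeds $t$ at $x$. The proof needs a one-dimensional moment comparison of the type of Berwald (1947).

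**Lemma 2** *Let $n\ge1$ be an integer, let $p=4n$, and let $z$ have density $nz^{n-1}$ on $[0,1]$. If $F$ is an affine function of $z$ with $F(0)\le0$, then*

$$\mathbb E F_+^{p-1}\le2^{-1/p}\,(\mathbb EF_+^p)^{(p-1)/p}.$$

*Proof* Unless $F_+=0$, scaling gives $F_+=(z-a)_+$ with $0\le a<1$. For $a=0$,

$$\frac{(\mathbb Ez^{p-1})^p}{(\mathbb Ez^p)^{p-1}}=\frac15\Big(1+\frac1{5n-1}\Big)^{4n}<\frac12 .$$

Indeed, the middle expression equals $125/256$ for $n=1$ and is at most $\exp(8/9)/5$ for $n\ge2$.

For $a>0$, choose $c\in(0,1)$ with $\mathbb E(cz)^{p-1}=\mathbb EF_+^{p-1}$. Put $z_0=a/(1-c)$ and $v_0=cz_0$. Then $F_+\le cz\le v_0$ for $z\le z_0$, and $F_+\ge cz\ge v_0$ for $z\ge z_0$. The function

$$\chi(v)=v^p-\frac p{p-1}v_0v^{p-1}$$

decreases on $[0,v_0]$ and increases afterwards. Hence $\chi(F_+)\ge\chi(cz)$. Taking expectations gives $\mathbb EF_+^p\ge\mathbb E(cz)^p$, which reduces the claim to the case $a=0$. □

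**Theorem 1** *Let $L$ be convex on $X\subset\mathbb R^d$, with a bounded subgradient selection. For every $k\ge1$,*

$$\Delta_k\le E_k\le2\Gamma\cdot2^{-k/(5(d+1))}.$$

*Proof* Let $\mathcal A$ be the closed convex hull of all tangent planes $r(\cdot\,;\tilde x)$ in the space of affine functions. It is compact, and its dimension $n$ is at most $d+1$. Every $y\in\mathcal A$ satisfies

$$L-\Gamma\le y\le L\quad\text{on }X.\tag{5}$$

If $n=0$, then $\Gamma=0$ and there is nothing to prove. Otherwise, let $p=4n$, let $y$ be uniformly distributed on $\mathcal A$ within its affine hull, and define

$$\Psi(x,t)=\mathbb E\,(y(x)-t)_+^p.$$

We first show that $\Psi$ is halved at each depth. Consider a pair $(x,t)$ of depth $k+1$, with its representation from Definition 1. Put

$$F(y)=y(x)-t,\qquad F_i(y)=y(x_i)-t_i.$$

These are affine functions on $\mathcal A$, and Eq. 4 gives $F\le\sum_iw_iF_i$.

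Fix $i$ and take polar coordinates in $\mathcal A$ about the point $y_i=r(\cdot\,;x_i)$. Conditionally on the direction, the relative position $z\in[0,1]$ of $y$ on the segment from $y_i$ to the boundary has density $nz^{n-1}$. Two facts hold on this segment:

- $F_i$ is nonincreasing, because $y_i$ maximizes $F_i$ on $\mathcal A$.
- $F_+$ is nondecreasing, because $F(y_i)\le0$ by Eq. 3.

Let $\mathbb E'$ denote the conditional expectation. Chebyshev's inequality for oppositely ordered functions, Lemma 2 and Jensen's inequality give

$$\mathbb E'[F_+^{p-1}F_i]\le\mathbb E'F_+^{p-1}\cdot\mathbb E'(F_i)_+\le2^{-1/p}(\mathbb E'F_+^p)^{(p-1)/p}\,(\mathbb E'(F_i)_+^p)^{1/p}.$$

Averaging over the direction and applying Hölder's inequality yields

$$\mathbb E[F_+^{p-1}F_i]\le2^{-1/p}\,\Psi(x,t)^{(p-1)/p}\,\Psi(x_i,t_i)^{1/p}.$$

Since $\Psi(x,t)=\mathbb E[F_+^{p-1}F]\le\sum_iw_i\mathbb E[F_+^{p-1}F_i]$, it follows that

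$$\Psi(x,t)\le\tfrac12\max_i\Psi(x_i,t_i).$$

At depth 1 we have $\Psi\le\Gamma^p$. Thus $\Psi\le2^{1-k}\Gamma^p$ at depth $k$.

Now let a pair of depth $k$ have gap $e>0$, so that $e\le\Gamma$. Shrink $\mathcal A$ about $r(\cdot\,;x)$ by the factor $e/(5\Gamma)$. The resulting subset has probability $(e/(5\Gamma))^n$. By Eq. 5, $y(x)-t\ge4e/5$ on it. Therefore

$$\Big(\frac{4e}5\Big)^{4n}\Big(\frac e{5\Gamma}\Big)^n\le2^{1-k}\Gamma^{4n}.$$

Since $2(5^5/4^4)^n\le32^n$, this gives $e\le2\Gamma\,2^{-k/(5n)}$. Finally, $n\le d+1$. □

#### 3.1.2 Convergence independent of the dimension

For a pair and its representation in Definition 1, put

$$b_i=\|x_i-x\|,\qquad D_i=L(x_i)-r(x_i;x),\qquad D_i'=L(x)-r(x;x_i).$$

Let $e_i$ be the gap of $(x_i,t_i)$. Equations 3 and 4 give

$$e\le D_i'\ \text{ for all } i,\qquad\quad \sum_iw_ie_i\ge e+\sum_iw_iD_i,\tag{6}$$

where the second inequality concerns depth at least 2.

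The norm may be arbitrary. The size of $X$ is described by numbers $\rho>0$ and $q\ge2$ for which some function $h:X\to[0,\rho^q]$ satisfies

$$\sum_iw_ih(x_i)-h(x)\ge\sum_iw_i\|x_i-x\|^q\tag{7}$$

for every convex combination $x=\sum_iw_ix_i$. If $X$ lies in a Euclidean ball with center $x_{\rm c}$ and radius $\rho$, take $q=2$ and $h(x)=\|x-x_{\rm c}\|^2$. For a simplex with the $\ell_1$ norm of barycentric coordinates, the entropy and Pinsker's inequality give $q=2$ and $\rho^2=2\ln(d+1)$. The use of such a function to limit the depth of a tree of convex combinations comes from the martingale theory of uniformly convex spaces (Pisier 1975).

For $\nu\ge0$, let $m=\max\{1,\lceil\nu\rceil\}$ and $\sigma=1+\nu-m$. The function $L$ has *smoothness of order* $1+\nu$ with constant $H$ if

$$\|\nabla^mL(x)-\nabla^mL(x')\|\le H\|x-x'\|^\sigma\quad\text{for }x\ne x'\text{ in }X,\tag{8}$$

in the induced multilinear norm. For $\nu=0$, $\nabla L$ stands for $L'$, and differentiability is not required.

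**Lemma 3** *Under Eq. 8, for every $u\in(0,1]$,*

$$D_i+D_i'\le m^2\big(D_i/u+Hb_i^{1+\nu}u^\nu\big).$$

*Proof* For $z\in[0,1]$, let $\varphi(z)=\langle L'(x+z(x_i-x))-L'(x),x_i-x\rangle$. By convexity,

$$\varphi\ge0,\qquad\int_0^1\varphi=D_i,\qquad\varphi(1)=D_i+D_i'.\tag{9}$$

Let $P$ be the Taylor polynomial of $\varphi$ at 1 of degree $m-1$. By Eq. 8, $|\varphi-P|\le Hb_i^{1+\nu}u^\nu$ on $[1-u,1]$. Expand $P$ in the Legendre polynomials of this interval, which are bounded by 1 in absolute value. This gives

$$\varphi(1)=P(1)\le\sum_{l=0}^{m-1}\frac{2l+1}u\int_{1-u}^1|P|\le m^2\big(D_i/u+Hb_i^{1+\nu}u^\nu\big).\qquad\square$$

**Theorem 2** *Assume Eqs. 7 and 8 with $H>0$, and let $\tau=\nu+(1+\nu)/q$. There is a constant $C$, depending only on $\nu$ and $q$, such that for $0<\epsilon\le\Gamma$ the bound $\Delta_k\le E_k\le\epsilon$ holds whenever*

$$k\ge C\left[\Big(\frac{H\rho^{1+\nu}}\epsilon\Big)^{1/\tau}+\log\frac{2\Gamma}\epsilon\right].$$

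*In the Euclidean case, $1/\tau=2/(1+3\nu)$.*

*Proof* Fix $\delta>0$ and put

$$u=\min\Big\{1,\Big(\frac\delta{H\rho^{1+\nu}}\Big)^{1/\tau}\Big\},\qquad c=(2m^2)^{-q}.$$

Consider a pair of depth $k+1$ with gap $e\ge\delta$. By Eq. 6 and Lemma 3, each index $i$ satisfies at least one of

$$\frac{D_i}\delta\ge\frac u{2m^2},\qquad\Big(\frac{b_i}\rho\Big)^{1+\nu}\ge\frac{u^{\tau-\nu}}{2m^2}.$$

Since $\tau-\nu=(1+\nu)/q$, either inequality implies $D_i/\delta+(b_i/\rho)^q\ge cu$.

Let $M_k$ be the supremum of $e/\delta+h(x)/\rho^q$ over the pairs of depth $k$. By Eqs. 6 and 7, this expression is at most $M_k-cu$ for the pair under consideration. For a pair with $e<\delta$, it is at most 2. Hence

$$M_{k+1}\le\max\{2,\ M_k-cu\}.$$

If $E_k\le4\delta$, then $M_k\le5$. After $\lceil3/(cu)\rceil$ further rounds the supremum is at most 2, so all gaps are at most $2\delta$.

Start from $E_1\le\Gamma$, and apply this halving step with $\delta=2^{j-1}\epsilon$ for $j=\lceil\log_2(\Gamma/\epsilon)\rceil-1,\dots,0$. The step with index $j$ takes at most

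$$1+\frac3c+\frac3c\Big(\frac{H\rho^{1+\nu}}{2^{j-1}\epsilon}\Big)^{1/\tau}$$

rounds. Summing over $j$ proves the theorem. □

For $\nu>1$, the quadratic $Q$ cancels in Eq. 8. The constant $H$ is then that of $f$, and $\alpha$ enters the bound only through $\log\Gamma$.

In four important cases the constants are explicit.

**Theorem 3** *Let the norm be Euclidean, let $X$ lie in a ball of radius $\rho$, and let $k\ge1$.*

1. *If $\|L'\|\le G$, then $E_k\le G\rho/\sqrt k$.*
2. *If $\nabla L$ is $\beta$-Lipschitz, then $E_k\le2\beta\rho^2/(k+1)^2$.*
3. *If $L$ is twice differentiable and $\mu I\preceq\nabla^2L\preceq\beta I$ with $\mu>0$, then $E_{k+1}\le E_k/(1+\sqrt{\mu/\beta})$.*
4. *If $L$ is a polynomial of degree at most $m$, where $m\ge2$, then $E_{k+1}\le(1-m^{-2})E_k$.*

*Proof* Take $h(x)=\|x-x_{\rm c}\|^2$. Only pairs with $e>0$ need to be considered.

(1) By convexity and Eq. 3,

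$$e\le\sum_iw_i(L(x_i)-t)\le\sum_iw_i\langle L'(x_i),x_i-x\rangle\le G\Big(\sum_iw_ib_i^2\Big)^{1/2}.$$

At depth at least 2, Eq. 6 also gives $e^2\le\sum_iw_i(e_i)_+^2$. With Eq. 7, induction shows that $ke_+^2+G^2h(x)\le G^2\rho^2$ at depth $k$.

(2) The function $\varphi$ of Eq. 9 is $\beta b_i^2$-Lipschitz and vanishes at 0. Hence $D_i\ge\varphi(1)^2/(2\beta b_i^2)>0$, and so $2\beta b_i^2\ge(e+D_i)^2/D_i$. For every $A\ge0$, it follows that

$$AD_i+2\beta b_i^2\ge2e+(A+1)D_i+e^2/D_i\ge\big(2+2\sqrt{A+1}\big)e.$$

Use this inequality with $A=0$ at depth 1, and with $A=(k+1)^2$ to pass from depth $k$ to depth $k+1$. Equations 6 and 7 then give $(k+1)^2e+2\beta h(x)\le2\beta\rho^2$ at depth $k$.

(3) Let $\kappa=\beta/\mu$. By Eq. 9 and integration by parts,

$$\sqrt\kappa\,D_i-D_i'=\int_0^1\big(\sqrt\kappa(1-z)-z\big)\varphi'(z)\,dz.$$

The positive part of the linear factor has $\kappa$ times the area of its negative part. Since $\mu b_i^2\le\varphi'\le\beta b_i^2$, the integral is nonnegative. Thus $D_i\ge e/\sqrt\kappa$, and Eq. 6 gives the claim.

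(4) Lemma 3 with $\nu=m$, $H=0$ and $u=1$ gives $D_i\ge e/(m^2-1)$. Apply Eq. 6. □

The bound in part 2 has the same form and constant as that of the fast gradient method of Nesterov (1983). Parts 3 and 4 estimate the symmetry coefficient of a Bregman distance, in the sense of Bauschke et al. (2017). In the notation of Chang et al. (2007), the factor in part 3 is $1/(1+\sqrt{2\gamma})$. For small $\gamma$, their bound of order $\gamma^{-1}$ rounds per halving therefore becomes $\gamma^{-1/2}$, in every dimension.

## 4 CCF for nonconvex constraints

Assume now that all functions $Q-g_j$ are also convex, with bounded subgradients. A common $Q$ can be obtained by enlarging the individual quadratics. Put

$$g=\min_jg_j,\qquad L_g=Q-g.$$

The function $L_g$ is convex, and a constraint with the lowest value at $\tilde x$ supplies a subgradient there. Let $r_g(\cdot\,;\tilde x)$ be the resulting tangent plane, and define $\Gamma_g$ as in Eq. 2. The CCF is

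$$s_g(x;\tilde x)=Q(x)-r_g(x;\tilde x)\ge g(x).$$

It is convex, and every point at which it is negative is infeasible.

Let $P\subset X$ be a polytope carrying affine minorants $r_P$ of $L$ and $r_{g,P}$ of $L_g$. A lower bound for $f$ on the feasible part of $P$ is

$$f_P^{\rm L}=\min\{r_P(x)-Q(x):\ x\in P,\ Q(x)-r_{g,P}(x)\ge0\},\tag{10}$$

with value $+\infty$ if the set is empty. The next lemma is a form of the edge property of reverse convex programs (Hillestad and Jacobsen 1980).

**Lemma 4** *If $f_P^{\rm L}$ is finite, it is attained at a vertex of $P$, or on an edge of $P$ at an endpoint of the interval where $Q-r_{g,P}<0$.*

*Proof* The minimizers in Eq. 10 are the points of $P$ where

$$\max\{r_P-f_P^{\rm L},\ r_{g,P}\}-Q\le0.$$

The left side is concave on each of the two parts of $P$ on which one term attains the maximum. Hence some vertex of one of these parts is a minimizer. Each part is the intersection of $P$ with a halfspace, so this vertex is a vertex of $P$ or lies on an edge of $P$.

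On that edge, the constraint of Eq. 10 leaves at most two closed intervals. The concave objective attains its minimum at one of their endpoints. □

Thus Eq. 10 is solved by inspecting the vertices and solving one quadratic equation per edge.

## 5 Algorithmic procedure

The constrained algorithm keeps a list of cells. Each cell is refined using only the tangent planes at its own vertices, so deleting one cell does not affect the others. Both $f$ and $g$ are evaluated at every trial point. The tolerances $\epsilon$ and $\epsilon_g$ are positive.

### 5.1 Constrained algorithm

**Step 1** Initialization: let the list contain $X$ alone, with $r_X=r_{g,X}=-\infty$. Let $f^{\rm U}=+\infty$.

**Step 2** Evaluation:

1. Evaluate $L$, $L_g$ and their subgradients at the vertices of all listed cells, and at the candidate $\check x$ if one has been selected.
2. Let $f^{\rm U}$ be the smallest value of $f$ at a trial point with $g\ge-\epsilon_g$ found so far. Let $\hat x$ be such a point.

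**Step 3** Generation of DCU and CCF: for each listed cell $P$,

1. Form $\max\{r_P,\ r(\cdot\,;v)\}$ and $\max\{r_{g,P},\ r_g(\cdot\,;v)\}$, where $v$ ranges over the vertices of $P$.
2. Replace $P$ by finitely many polytopes with union $P$ on which both maxima are affine. Each new cell carries these two affine functions.

**Step 4** Cut-off test: compute Eq. 10 for every listed cell, and delete the cells with $f_P^{\rm L}\ge f^{\rm U}-\epsilon$. This includes all cells with $f_P^{\rm L}=+\infty$.

**Step 5** Convergence test: if the list is empty, terminate. Otherwise, let $\check x$ attain the smallest listed bound $f_P^{\rm L}$, and begin the next round at Step 2.

### 5.2 Convergence

**Theorem 4** *If $E_k(L)\le\epsilon$ and $E_k(L_g)\le\epsilon_g$, the constrained algorithm terminates within $k+1$ rounds. In particular, it terminates within*

$$1+\Big\lceil5(d+1)\log_2\big(2\max\{1,\ \Gamma/\epsilon,\ \Gamma_g/\epsilon_g\}\big)\Big\rceil$$

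*rounds. At termination, either $f^{\rm U}=+\infty$ and the problem is infeasible, or $g(\hat x)\ge-\epsilon_g$ and $f(\hat x)\le f(x)+\epsilon$ for every feasible $x$.*

*Proof* Let a cell $P'$ be created from $P$ in round $k$, and let $x\in P'$. Write $x=\sum_iw_iv_i$ with vertices $v_i$ of $P$. Then $r_{P'}(x)\ge r(x;v_i)$ for all $i$. For $k\ge2$, we also have $r_{P'}(x)\ge r_P(x)=\sum_iw_ir_P(v_i)$. By induction, $(x,r_{P'}(x))$ has depth $k$ for $L$. In the same way, $(x,r_{g,P'}(x))$ has depth $k$ for $L_g$.

Suppose that the list is nonempty after round $k$, and let $f^{\rm L}$ be its smallest bound. The candidate then satisfies $g(\check x)\ge-\epsilon_g$ and $f(\check x)\le f^{\rm L}+\epsilon$. Hence $f^{\rm U}\le f^{\rm L}+\epsilon$ in round $k+1$. Refinement cannot decrease the bound in Eq. 10, so every cell is deleted in that round. The explicit count follows from Theorem 1.

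Every feasible $x$ lies in a deleted cell $P$. Since $f^{\rm U}$ never increases, $f(x)\ge f_P^{\rm L}\ge f^{\rm U}-\epsilon$ at termination. This proves the last statement. □

Theorems 2 and 3 can be inserted in Theorem 4 whenever $L$ and $L_g$ satisfy their assumptions. For several constraints, $L_g$ is in general only Lipschitz.

If the cells are triangulated in Step 3, each simplex can be split into a number of simplices bounded in terms of $d$ alone. For a fixed $X$, the total number of evaluations is then polynomial in $\Gamma/\epsilon$ and $\Gamma_g/\epsilon_g$, with an exponent depending on $d$.

## 6 Results and discussion

### 6.1 Sharpness of the rates

The examples below are convex functions $L$ on all of $\mathbb R^d$, restricted to a box. Any of their subgradients on $\mathbb R^d$ may be returned. For every $Q$, the objective $f=L-Q$ has the stated uniform error. For $Q=0$, the proofs give the same lower bounds for $\min_Xf-f_k^{\rm L}$.

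The first example interleaves $d-1$ slow Newton iterations, so that only one advances in each round. The tradeoff between values and slopes in a single such iteration is known from Radzik (1992).

**Theorem 5** *Let $d\ge2$, $k\ge1$ and $0<\zeta<1/2$. There is a piecewise linear convex function on a box in $\mathbb R^d$, with $\Gamma>0$, for which the basic algorithm has*

$$\Delta_k\ge\frac{\zeta^{(k+1)/(d-1)}}{2+2\lceil k/(d-1)\rceil}\,\Gamma.$$

*Proof* Put $N=d-1$, $\omega=\zeta^{1/N}$ and $M=1+\lceil k/N\rceil$. Let $j(i)\in\{1,\dots,N\}$ be congruent to $i$ modulo $N$. Subscripts on $x$ now denote coordinates. On $X=[-M,M]^N\times[0,2]$, define

$$\ell_i(x)=\omega^i\big(|x_{j(i)}|-M+1+\lceil i/N\rceil\big),\qquad L=\max\{x_d,\ \omega^{k+1},\ \ell_1,\dots,\ell_k\}.$$

Then $\ell_i(0)\le0$ for $i\le k$, and for integers $a\ge1$,

$$\ell_{i+aN}=\zeta^a\ell_i+a\,\omega^{i+aN}.\tag{11}$$

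We prove by induction that

$$R_l=\max\{x_d,\ell_1,\dots,\ell_l\}\qquad(1\le l\le k).\tag{12}$$

The main step is to show that the constant $\omega^{k+1}$ and the pieces $\ell_i$ with $i>l$ are strictly below $L$ at every trial point $x$ of round $l$.

*Case $l\le N$.* The earlier planes do not depend on $x_l$, so a vertex has $|x_l|=M$. Thus $L(x)\ge\ell_l(x)=2\omega^l\ge2\zeta$. The constant and the pieces with $l<i\le N$ are smaller than $2\omega^l$. For $i>N$, write $i=i_0+aN$ with $1\le i_0\le N$. Equation 11 and $a\zeta^{a-1}\le1$ give $\ell_i(x)\le\zeta L(x)+\zeta<L(x)$.

*Case $l>N$.* Put $t=R_{l-1}(x)\ge0$. For $i>l$, write $i=i_0+aN$ with $l-N\le i_0\le l-1$ and $a\ge1$. Since $\ell_{i_0}(x)\le t$, Eq. 11 gives

$$\ell_i(x)\le\zeta t+a\omega^i<\zeta t+\omega^l.$$

The strict inequality follows from $i>l$ when $a=1$, and from $a\zeta^{a-1}<1$ when $a\ge2$. Also $\omega^{k+1}<\zeta t+\omega^l$. It remains to show that $L(x)\ge\zeta t+\omega^l$.

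Let $j=j(l)$. Since $(x,t)$ is a vertex, some active constraint involves $x_j$. There are two possibilities.

- If $\ell_i(x)=t$ for some $i\le l-N$ with $j(i)=j$, then $L(x)\ge\ell_{i+N}(x)=\zeta t+\omega^{i+N}\ge\zeta t+\omega^l$.
- If $|x_j|=M$, then $L(x)\ge\max\{t,2\omega^j\}\ge\zeta t+2(1-\zeta)\omega^j\ge\zeta t+\omega^l$.

This completes the main step. Every plane generated in round $l$ is therefore a convex combination of $x_d$ and the affine branches of $\ell_1,\dots,\ell_l$. This proves the inequality "$\le$" in Eq. 12.

For the reverse inequality, the plane $x_d$ is generated in round 1 at the vertices with $x_d=2$, because $\ell_1<2$ there. In round $l$, consider the corners of the box

$$\{x\in X:\ x_d=0,\ \ell_1(x)\le0,\dots,\ell_{l-1}(x)\le0\}.$$

They are trial points, since this box is a facet of $X$ for $l=1$ and gives the lowest face of the epigraph of $R_{l-1}$ for $l>1$. At these corners $L>0$, so $\ell_l$ is the only active piece. Its positivity forces $x_{j(l)}\ne0$, and both signs occur by symmetry. Hence both branches of $\ell_l$ are generated, and Eq. 12 follows.

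Consequently $R_k(0)=0$, whereas $L\ge\omega^{k+1}$ everywhere. Finally, $L\le2$ on $X$ and every affine branch is at least $2-2M$ there, so $\Gamma\le2M$. □

Taking $\zeta=1/4$ and $k=a(d-1)$ gives $\Delta_k\ge8^{-a-1}\Gamma$. Together with Theorem 1, this shows that the worst-case number of rounds for accuracy $\epsilon\Gamma$ is $\Theta(d\log(1/\epsilon))$, uniformly for $d\ge2$ and $\epsilon<1/64$.

The result can also be expressed through the asymptotic error constant. Let $\lambda_d=\limsup_k(\sup\Delta_k/\Gamma)^{1/k}$, where the supremum over instances in dimension $d$ is taken for each $k$. Then, for $d\ge2$,

$$2^{-1/(d-1)}\le\lambda_d\le2^{-1/(5(d+1))}.$$

The second example adapts the hard function of Nemirovski and Yudin (1983). Local smoothing of such functions was used by Guzmán and Nemirovski (2015), and repeated smoothing by Agarwal and Hazan (2018).

**Theorem 6** *Let $\nu\ge0$, $k\ge1$ and $H,\rho>0$. There is a convex function on a cube of Euclidean radius $\rho$ in $\mathbb R^k$ that satisfies Eq. 8 and for which the basic algorithm has*

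$$\Delta_k\ge c_\nu H\rho^{1+\nu}k^{-(1+3\nu)/2},$$

*where $c_\nu>0$ depends only on $\nu$. On the same cube, the supremum of $\Delta_k$ over convex functions with $\|L'\|\le G$ is exactly $G\rho/\sqrt k$.*

*Proof* Let $b=\rho/\sqrt k$, $X=[-b,b]^k$ and $\delta>0$. Define

$$\Lambda_i(x)=\max_{1\le j\le i}(|x_j|-j\delta),\qquad L_0=\max\{\Lambda_k,\ b-(k+1)\delta\}.$$

If $x\in X$ and $|x_i|=b$, then $L_0=\Lambda_i$ on the open cube of half-width $\delta/2$ about $x$.

Let $\eta=\delta/(3m)$. Let $\psi$ be the product of $k$ copies of the density $\eta^{-1}\cos^2(\pi z/(2\eta))$ on $[-\eta,\eta]$. Let $L$ be the convolution of $L_0$ with $m$ copies of $\psi$. The combined kernel is supported in a cube of half-width $\delta/3$.

Near any $x\in X$ with $|x_i|=b$, the function $L$ coincides with the corresponding convolution of $\Lambda_i$. That convolution is convex, depends only on $x_1,\dots,x_i$, and is negative at the origin. The tangent plane at $x$ therefore has the last two properties as well.

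By induction, every trial point of round $i\le k$ has $|x_i|=b$, because no earlier plane depends on $x_i$. Hence $R_k(0)<0$. Since $L\ge b-(k+1)\delta$ everywhere,

$$\Delta_k\ge b-(k+1)\delta.\tag{13}$$

The function $L$ is 1-Lipschitz. Letting $\delta\to0$, multiplying by $G$ and using Theorem 3(1) proves the last statement.

For the first statement, take $\delta=b/(2k+2)$, so that $\Delta_k\ge b/2$ and $\eta\ge b/(12mk)$. Under $\psi$, the coordinates of $\nabla\log\psi$ are independent, with mean zero and variance $\pi^2/\eta^2$. Thus every directional derivative satisfies $\int|\partial_v\psi|\le\pi\|v\|/\eta$. Placing one derivative on $L_0$ and the others on distinct copies of $\psi$ gives

$$\|\nabla^{1+i}L\|\le(\pi/\eta)^i\qquad(0\le i\le m).$$

The bounds for $i=m-1$ and $i=m$ imply Eq. 8 with constant $2(\pi/\eta)^\nu$. After $L$ is rescaled to make this constant equal to $H$,

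$$\Delta_k\ge\frac{Hb}4\Big(\frac b{12\pi mk}\Big)^\nu=\frac{H\rho^{1+\nu}}{4(12\pi m)^\nu}\,k^{-(1+3\nu)/2}.\qquad\square$$

Table 1 collects the bounds for the Euclidean norm.

**Table 1** Rounds sufficient for uniform error $\epsilon\le\Gamma$, up to rounding

| Assumption on the convex function $L$ | Rounds | Sharpness |
|---|---|---|
| Bounded subgradients | $5(d+1)\log_2(2\Gamma/\epsilon)$ | Up to a constant, for $d\ge2$ and $\epsilon<\Gamma/64$ |
| $G$-Lipschitz | $(G\rho/\epsilon)^2$ | Exact, in high dimension |
| $\beta$-Lipschitz gradient | $(2\beta\rho^2/\epsilon)^{1/2}$ | Up to a constant, in high dimension |
| Smoothness of order $1+\nu$ | $C[(H\rho^{1+\nu}/\epsilon)^{2/(1+3\nu)}+\log(2\Gamma/\epsilon)]$ | First term, in high dimension |
| $\mu I\preceq\nabla^2L\preceq\beta I$ | $1+\sqrt{\beta/\mu}\,\log_2(\Gamma/\epsilon)$ | Not claimed |
| Polynomial of degree $m$ | $1+m^2\ln(\Gamma/\epsilon)$ | Not claimed |

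### 6.2 Two applications

The first application is the multidimensional form of Archimedes' method of exhaustion.

**Corollary 1** *Let $K\subset\mathbb R^d$ be a convex body. Let $K_0\subset K$ be a polytope with the origin in its interior, and suppose that $K-K\subset\Gamma_0K_0$. For each direction, fix a point of $K$ that is extreme in that direction. Let $K_k$ be the convex hull of $K_{k-1}$ and the points belonging to the outer normals of all its facets. Then*

$$K_k\subset K\subset\big(1+2\Gamma_0\,2^{-k/(5(d+1))}\big)K_k .$$

*Proof* Let $X$ be the polar $K_0^\circ$, and let $L$ be the support function of $K$. The point $y_v$ fixed for the direction $v$ is a subgradient at $v$, and $r(x;v)=\langle y_v,x\rangle$. At $v=0$, take any point of $K$. The hypothesis gives $\Gamma\le\Gamma_0$.

The vertices $v$ of $K_{k-1}^\circ$ are the scaled facet normals of $K_{k-1}$. The polytope $K_k^\circ$ is obtained by adding the inequalities $r(x;v)\le1$. By induction, $(x,1)$ has depth $k$ for all $x\in K_k^\circ$. Thus $L\le1+E_k$ on $K_k^\circ$, which means $K\subset(1+E_k)K_k$. Apply Theorem 1. □

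The second application is the exact recovery of a piecewise linear function, such as the optimal value of a discrete maximization problem whose objective depends affinely on $d$ parameters.

**Corollary 2** *Let $L$ be a maximum of affine functions on $[0,1]^d$ whose coefficients are integers of absolute value at most $W$, where $W\ge2$. Suppose that each evaluation returns one of the active functions. Then $R_k=L$ after $O(d^2\log(dW))$ rounds, regardless of the number of pieces.*

*Proof* The function $L-R_k$ is convex on each cell, so its maximum is attained at a vertex. By Cramer's rule, its value there is either zero or at least $1/((d+1)!\,W^d)$. Since $\Gamma\le2(d+1)W$, Theorem 1 gives the claim. □

## 7 Conclusion

The basic DCU algorithm converges linearly in every dimension whenever the convexified function has bounded subgradients. Its worst-case number of rounds has order $d\log(\Gamma/\epsilon)$. Under Hölder smoothness, its dimension-free exponents are sharp and coincide with those of optimal sequential methods for convex minimization. The upper bounds remain valid with CCFs and a cut-off test, and each lower bounding problem is solved on vertices and edges.

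Two questions are left open. The example of Theorem 5 is nonsmooth, so the rate for smooth functions is not determined once $k$ is much larger than $d$. It is also not settled here whether some rule that evaluates only one vertex per iteration can minimize every convex function with a number of evaluations polynomial in $d$ and $\log(\Gamma/\epsilon)$.

## References

Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs—I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)

Agarwal, N., Hazan, E.: Lower bounds for higher-order convex optimization. In: Proceedings of the 31st Conference on Learning Theory (2018)

Ararat, Ç., Ulus, F., Umer, M.: Convergence analysis of a norm minimization-based convex vector optimization algorithm. SIAM J. Optim. **34**, 2700–2728 (2024)

Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360 (2019)

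Barber, C.B., Dobkin, D.P., Huhdanpaa, H.: The Quickhull algorithm for convex hulls. ACM Trans. Math. Softw. **22**, 469–483 (1996)

Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)

Berwald, L.: Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. Acta Math. **79**, 17–37 (1947)

Breiman, L., Cutler, A.: A deterministic algorithm for global optimization. Math. Program. **58**, 179–199 (1993)

Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y., Sidford, A.: Optimal and adaptive Monteiro–Svaiter acceleration. In: Advances in Neural Information Processing Systems 35 (2022)

Chang, M.H., Park, Y.C., Lee, T.-Y.: A new global optimization method for univariate constrained twice-differentiable NLP problems. J. Glob. Optim. **39**, 79–100 (2007)

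Drori, Y., Teboulle, M.: An optimal variant of Kelley's cutting-plane method. Math. Program. **160**, 321–351 (2016)

Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)

Hillestad, R.J., Jacobsen, S.E.: Linear programs with an additional reverse convex constraint. Appl. Math. Optim. **6**, 257–269 (1980)

Kamenev, G.K.: A class of adaptive algorithms for approximating convex bodies by polyhedra. Comput. Math. Math. Phys. **32**, 114–127 (1992)

Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**, 703–712 (1960)

Kovalev, D., Gasnikov, A.: The first optimal acceleration of high-order methods in smooth convex optimization. In: Advances in Neural Information Processing Systems 35 (2022)

Löhne, A., Rudloff, B., Ulus, F.: Primal and dual approximation algorithms for convex vector optimization problems. J. Glob. Optim. **60**, 713–736 (2014)

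Nemirovski, A.S., Nesterov, Y.E.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. **25**(2), 21–30 (1985)

Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optim
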